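# How Many Model Widths Does Layer-wise Federated Training Need? Minimax Rates for Strongly Convex Losses with a Shared Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In layer-wise partial model training, a weak device runs the whole forward pass but back-propagates only through the last layers. The server offers a menu of stopping depths, called model widths. We determine how much accuracy any algorithm can extract from such truncated gradients. We assume $\mu$-strongly convex, $L$-smooth local losses with a common minimizer, fixed device capabilities, a separate noise variance for each layer, and unrestricted dimension. Let $\kappa=L/\mu>1$ and
$$r=\left\lceil\left(\tfrac{\kappa+1}{\kappa-1}\right)^2\right\rceil-1 .$$
For a large number $N$ of queries per device, the minimax squared error is $V_r/(\mu^2N)$, up to a factor depending only on $\kappa$. Here $V_r$ is the least variance of layer-wise averaging over menus with at most $r$ widths. The lower bound has an absolute constant and holds for every adaptive algorithm, even if devices also report noisy loss values. The FedPMT method of Wu, Wang and Narayana attains the rate with $r$ widths, whereas $r-1$ widths can lose an unbounded factor. For $\kappa\ge3+2\sqrt2$, the gradients of all weak devices together improve the worst-case leading term by a factor of at most $1+O(1/\kappa)$.

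## I. Introduction

Federated Learning (FL) trains one model on data that remain on many devices [2]. Its main statistical benefit is that averaging over more devices reduces gradient noise. Devices differ in computing power, however, and the slowest ones, the stragglers, may be unable to finish a backward pass in time.

Wu, Wang and Narayana [1] proposed Federated Partial Model Training (FedPMT) to keep these devices involved. Each device picks a width from a menu and stops back-propagation at the corresponding layer. The server averages each layer over the devices that trained it. The $O(1/T)$ bound stated in [1] for $T$ rounds improves whenever a device trains more layers, which favors a menu fine enough to use every device fully.

The dependence on $T$ cannot be improved even with full gradients, so the room for improvement lies in the coefficient. Suppose that $n_l$ devices can reach layer $l$ and that the gradient noise there has variance $\sigma_l^2$. If all local losses coincide, the finest menu gives the coefficient $\sum_l\sigma_l^2/n_l$. Discarding the stragglers gives $\sum_l\sigma_l^2/n_1$. The ratio can be arbitrarily large when the noise is concentrated in the deep layers. This paper asks: *if the devices agree on the optimum but differ in curvature, which coefficient is achievable, and how many widths does it take?*

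Under the assumptions listed in the abstract, our contributions are the following.

- We prove that every algorithm has worst-case squared error at least $V_r/(200\mu^2N)$ once $N$ exceeds an explicit threshold. The constant does not depend on the depth, the device counts, the noise levels or $\kappa$.
- We show that FedPMT with $r$ well-chosen widths matches this bound asymptotically, up to a factor depending only on $\kappa$. No smaller number of widths does so on every system. The worst-case loss of speedup is of order $(n/n_1)^{1/r}$, where $n$ is the number of devices. Its exponent is therefore a staircase function of $\kappa$.
- We show that the same staircase occurs for quadratic losses with Gaussian gradient noise. For $\kappa\ge 3+2\sqrt2$ we determine the leading constant for gradient queries within a factor $1+4/\kappa+O(\kappa^{-2})$.

## II. Related Work

**Layer-wise Partial Training:** After [1], the closest work is EmbracingFL by Lee *et al.* [3]. For two device classes and non-convex losses, their upper bound divides the variance of each block by the number of devices that train it. Our variance $V(J)$ has the same form. Lang *et al.* [4] prove an $O(1/T)$ rate when depths are drawn independently and identically in each round, so that no device is permanently weak. Sun *et al.* [5] allow general layer selections with layer-wise variances and obtain a bound with an error floor. Dabaja and El-Azouzi [6] analyze fixed sub-layer masks under a gradient alignment assumption. All of these are upper bounds for particular methods.

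**Lower Bounds:** Agarwal *et al.* [7] use packings and information inequalities to bound the complexity of stochastic convex optimization. Distributed lower bounds are known under data heterogeneity [8], [9] and under interpolation [10]. There every worker returns a full gradient. We know of no earlier characterization of the minimax stochastic error under fixed back-propagation depths.

**Tools:** An oracle that reveals information only with small probability is used by Arjevani *et al.* [11]. We combine this idea with the Greene–Kleitman theorem [12], Reed–Solomon codes [13] and smooth convex interpolation [14]. The step-size induction in our upper bound is standard.

**Table I. Guarantees for layer-wise training**

| Work | Masks | Losses | Upper bound | Lower bound |
|---|---|---|---|---|
| [3] | fixed, nested | non-convex | with error floor | none |
| [4] | random, nested | strongly convex | $O(1/T)$ | none |
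| [5] | general | non-convex | with error floor | none |
| This paper | fixed, nested | strongly convex, shared optimum | $O_\kappa(V_r/(\mu^2N))$, large $N$ | $\Omega(V_r/(\mu^2N))$ |

## III. Preliminary

### A. Federated Learning

There are $n$ devices with losses $F_1,\dots,F_n$, and the goal is to minimize their average $F$. The model $w=(w_1,\dots,w_m)$ has $m$ layers, with layer 1 nearest the input. We write $\nabla_l$ for the gradient with respect to layer $l$. Norms are Euclidean.

### B. System Heterogeneity

Number the devices from strongest to weakest. Their capabilities are described by integers $1\le n_1\le\dots\le n_m=n$. Device $k$ *reaches* layer $l$ if $k\le n_l$. Devices $k>n_1$ are the stragglers. A *query* to device $k$ at a point $w$ returns a stochastic estimate $g_{k,l}$ of $\nabla_lF_k(w)$ for each layer $l$ that it reaches.

## IV. Limits of Partial Model Training

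### A. System Model

A *menu* is a set $J\subseteq\{1,\dots,m\}$ of layers at which back-propagation may stop. It contains 1, the full model, and has $|J|$ widths. Each device takes the largest model on the menu that it can afford. With $j(l)=\max\{j\in J:j\le l\}$, layer $l$ is then trained by the devices $k\le n_{j(l)}$.

In round $t$ of FedPMT, every device starts from $w^t$ and takes $\tau$ stochastic gradient steps of size $\eta_t$ on its layers. The server averages layer $l$ over its $n_{j(l)}$ devices to form $w^{t+1}$. We start from $w^0=0$. Define
$$V(J)=\sum_{l=1}^m\frac{\sigma_l^2}{n_{j(l)}},\qquad V_s=\min_{|J|\le s}V(J). \tag{1}$$
Thus $V_1=\sum_l\sigma_l^2/n_1$, and $V_s=\sum_l\sigma_l^2/n_l$ for $s\ge m$.

A general *algorithm* makes at most $N$ queries to each device and outputs a point $\hat w$. It may be randomized, and it may choose each device and query point using all previous replies. It knows the layer dimensions, the $n_l$ and the constants below. This covers local steps, momentum, control variates, partial participation, changing menus and nonlinear aggregation. Running FedPMT for $T$ rounds uses $N=\tau T$.

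### B. Convergence Analysis

**Assumption 1 (Curvature).** Each $F_k$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$.

**Assumption 2 (Shared optimum).** All $F_k$ have the same minimizer $w^*$, and $\|w^*\|\le D$ for a given $D>0$.

**Assumption 3 (Layer-wise variance).** Each query uses fresh randomness, and its reply satisfies $\mathbb E g_{k,l}=\nabla_lF_k(w)$ and $\mathbb E\|g_{k,l}-\nabla_lF_k(w)\|^2\le\sigma_l^2$.

Assumption 2 describes, for example, well-specified regression under covariate shift. It makes lower bounds stronger. Upper bounds from gradients need some condition of this kind, because adding a linear function of $w_1$ to a straggler's loss moves the minimizer of $F$ without changing any gradient reply.

We do not use the convergence theorem of [1]. Its Proposition 1 bounds a masked inner product from below by a multiple of the local optimality gap. That inner product vanishes when $w-w^*$ lies in a frozen layer, so the multiple cannot in general be positive. Lemma 1 takes its place.

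Let $R_N$ be the minimax value of $\mathbb E\|\hat w-w^*\|^2$ under Assumptions 1–3, with the supremum also taken over layer dimensions. Bounds on $F(\hat w)-F(w^*)$ follow by multiplying by $\mu/2$ or $L/2$. Put
$$\delta=\frac{\kappa-1}{\kappa+1},\qquad \bar L=\frac{L+\mu}{2},\qquad \gamma_s=\bar L(1-\delta\sqrt s).$$
Then $r<\delta^{-2}\le r+1$. So $r\geq1$ is the largest integer with $\gamma_r>0$, and $\gamma_1=\mu$.

**Lemma 1 (Descent with few widths).** *Let Assumptions 1 and 2 hold, and let $|J|\le s\le r$. Let $\Phi(w)$ have layers $\Phi_l(w)=n_{j(l)}^{-1}\sum_{k\le n_{j(l)}}\nabla_lF_k(w)$. Then, with $x=w-w^*$,*
$$\langle\Phi(w),x\rangle\ge\gamma_s\|x\|^2,\qquad\|\Phi(w)\|\le2L\|x\|.$$

*Proof.* For $j\in J$, the average $\bar F_j$ of the first $n_j$ losses is $\mu$-strongly convex, $L$-smooth and minimized at $w^*$. Hence $\|\nabla\bar F_j(w)-\bar Lx\|\le\bar L\delta\|x\|$. On the layers with $j(l)=j$, the vector $\Phi(w)$ agrees with $\nabla\bar F_j(w)$. Summing squares over $j$ gives $\|\Phi(w)-\bar Lx\|\le\bar L\delta\sqrt s\,\|x\|$, which implies both claims. ∎

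**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold, and fix $\tau\ge1$ and $|J|\le s\le r$. There are constants $\lambda$ and $K$, independent of $T$, the instance and the layer dimensions, such that FedPMT with $\eta_t=1/(\tau\gamma_s(t+\lambda))$ satisfies*
$$\mathbb E\|w^T-w^*\|^2\le\frac{V(J)}{\gamma_s^2\,\tau T}+\frac K{T^{3/2}}.$$

The proof is in Appendix A.

### C. Lower Bounds

The restriction $s\le r$ might look like an artifact of Lemma 1. To see why it is not, move $w^*$ along a direction spread evenly over $r+1$ layers. Each layer carries a fraction $1/(r+1)\le\delta^2$ of the squared displacement. A suitable Hessian can then cancel the displacement's effect on the gradient in any one of these layers. Each device can thus be made uninformative about the layer that it would otherwise measure best.

To exploit this for arbitrary $n_l$ and $\sigma_l$, we cut the layers into small pieces. Fix $h>0$ and an integer $M\ge V_1/h$, and put $S_l=\sigma_l^2/h$. A *symbol* is a pair $a=(l,i)$ with $1\le l\le m$ and $1\le i\le M$. A device $k$ that reaches layer $l$ *sees* $a$ if $ki\le S_l$, and *conceals* $a$ otherwise. When $k$ sees $a$, set
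$$v_{k,a}=\frac h2\sqrt{\frac{kS_l}{i}}.$$
This is the noise variance that device $k$ will spend on symbol $a$. Since $\sum_{1\le i\le y}i^{-1/2}\le2\sqrt y$,
$$\sum_{a\text{ in layer }l,\ k\text{ sees }a}v_{k,a}\le\sigma_l^2,\qquad\sum_{k\text{ sees }a}\frac1{v_{k,a}}\le\frac4h. \tag{2}$$
The first sum is for fixed $k$ and $l$, and the second is for fixed $a$.

**Lemma 2 (Chains of symbols).** *There is a family $\mathcal C$ of disjoint sets of symbols, called chains, with the following properties. Each chain $C$ has $d_C:=|C|-r\ge1$. Each device conceals at most one symbol of each chain. Finally,*
$$V_r-(m+r)h\le h\sum_{C\in\mathcal C}d_C\le V_r. \tag{3}$$

**Lemma 3 (Cancelling a projection).** *Let $Z\subset\mathbb R^d$ be finite, let $0<\beta<1$, and let $P$ be an orthogonal projection with $\|P(z-z')\|\le\beta\|z-z'\|$ for all $z,z'\in Z$. Then there is a $(1-\beta)$-strongly convex, $(1+\beta)$-smooth function $G$ on $\mathbb R^d$ with $\nabla G(z)=z-Pz$ for all $z\in Z$.*

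Appendices B and C prove these lemmas. We place on each chain a code of minimum distance $r+1$, which is exactly what Lemma 3 needs with $\beta=(r+1)^{-1/2}$. A Reed–Solomon code with this distance has dimension $d_C$. Each dimension contributes error of order $h/(\mu^2N)$, and (3) adds up the contributions. Appendix D gives the full proof.

**Theorem 2 (Lower bound for all algorithms).** *For all $\kappa>1$, $m$, $(n_l)$ and $(\sigma_l)$, and every $N\ge V_r/(8\mu^2D^2)$, the dimension-free minimax error under Assumptions 1–3 satisfies*
$$R_N\ge\frac{V_r}{200\,\mu^2N}.$$
*For any fixed $\nu>0$, the bound still holds if every query also returns $F_k(w)+\nu(1+\|w\|)\zeta$, where $\zeta$ is a fresh standard normal variable.*

The last clause is relevant because every FedPMT device computes its loss in the forward pass.

The instances behind Theorem 2 need not be quadratic, and their noise consists of rare large values. The staircase depends on neither feature. Let $R^{\rm Q}_N\le R_N$ be the minimax error for quadratic losses with additive Gaussian gradient noise, whose covariance may be singular. Here loss values are not reported.

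**Theorem 3 (Quadratic losses).** *Under Assumptions 1–3:*

*(i) For every $\kappa>1$,*
$$\liminf_{N\to\infty}NR_N^{\rm Q}\ge \frac{V_r}{47(r+1)\mu^2}.$$

*(ii) If $\kappa\ge3+2\sqrt2$, then already with one parameter per layer,*
$$\liminf_{N\to\infty}NR_N^{\rm Q}\ge\frac{V_1}{\theta^2\mu^2},\qquad\theta=\frac{\kappa-1-\sqrt{\kappa^2-6\kappa+1}}2 .$$

The proof is in Appendix E. The theorems have the following consequences.

**1) The minimax rate.** We have
$$\frac{V_r}{200\mu^2}\le\liminf_{N\to\infty} NR_N\le\limsup_{N\to\infty} NR_N\le\min\left\{\frac{V_r}{\gamma_r^2},\ \frac{12V_{\lceil r/2\rceil}}{\mu^2}\right\}. \tag{4}$$
The ratio $\gamma_r/\mu$ depends only on $\kappa$, so the first upper bound matches the lower bound up to such a factor. For the second, write $\gamma_s=\mu-\frac{L-\mu}2(\sqrt s-1)$. If $s=\lceil r/2\rceil$, then $\sqrt s-1\le(\sqrt r-1)/\sqrt2$. Since $\gamma_r>0$, this gives $\gamma_s\ge(1-1/\sqrt2)\mu$, and Theorem 1 applies.

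**2) Exactly $r$ widths are needed.** By (4), $r$ widths are within a $\kappa$-dependent factor of optimal on every system, however deep the model. Now let $r\ge2$, $m=r$ and $n_l=\sigma_l^2=B^l$ for an integer $B\geq2$. Then $V_r=r$. A menu $J$ with fewer than $r$ widths omits a layer, so $V(J)\ge B$.

Confining the devices to $J$ replaces $n_l$ by $n_{j(l)}$. Applied to this restricted system, Theorem 2 gives error at least $B/(200\mu^2N)$ for every algorithm and all large $N$. The loss relative to $r$ widths is unbounded as $B\to\infty$.

**3) The loss of speedup.** If all losses coincide, then $\Phi=\nabla F$ for every menu. The proof of Theorem 1 then gives the leading term $V_m/(\mu^2N)$. Up to factors depending on $\kappa$, unequal curvature multiplies this by $V_r/V_m$, and
$$V_r\le(n/n_1)^{1/r}\,V_m .$$
To see this, partition $[n_1,n]$ into $r$ intervals of equal ratio. For each interval containing some $n_l$, put the first such layer on the menu.

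The exponent is attained. For $m=r+1$ and $n_l=\sigma_l^2=B^l$, we have $V_m=r+1$, $V_r=r+B$ and $(n/n_1)^{1/r}=B$.

**4) Large condition numbers.** Discarding the stragglers is the menu $J=\{1\}$, whose leading term is at most $V_1/(\mu^2N)$. For $\kappa\ge3+2\sqrt2$, Theorem 3(ii) shows that no use of their gradients improves this guarantee by more than $\theta^2=1+4/\kappa+O(\kappa^{-2})$. This holds for any number of stragglers, even if $\sigma_1=0$ and they freeze a single parameter.

**5) Only relative conditioning matters.** Suppose that $\mu H\preceq\nabla^2F_k\preceq LH$ for a known $H\succ0$. Write $H^{-1}=UU^\top$ with $U$ lower triangular, and substitute $w=Uy$. The new losses satisfy Assumption 1. Because $U^\top$ is upper triangular, the last layers of $U^\top g$ and the same layers of $g$ determine each other. So the substitution preserves the query model.

All results therefore hold in the new coordinates, with errors, $D$ and $\sigma_l$ measured there. In this form $\kappa$ measures how much the devices differ from each other, and it can be close to 1 even when $H$ is badly conditioned.

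## V. Numerical Illustration

Table II evaluates (1) for five layers with $n_l=\sigma_l^2=10^{l-1}$. The entries are exact values of $V_r$, not simulation results, and they exclude the constants in (4).

**Table II. The staircase for a five-layer system**

| Condition number | $r$ | An optimal menu | $V_r$ |
|---|---|---|---|
| $1<\kappa<(3+\sqrt5)/2$ | $\ge5$ | $\{1,2,3,4,5\}$ | 5 |
| $(3+\sqrt5)/2\le\kappa<3$ | 4 | $\{1,2,3,4\}$ | 14 |
| $3\le\kappa<2+\sqrt3$ | 3 | $\{1,3,5\}$ | 23 |
| $2+\sqrt3\le\kappa<3+2\sqrt2$ | 2 | $\{1,4\}$ | 122 |
| $\kappa\ge3+2\sqrt2$ | 1 | $\{1\}$ | 11111 |

At $\kappa=100$ we have $\theta^2<1.042$. The gradients of the 9,999 stragglers then improve the worst-case leading term by at most about four percent.

## VI. Conclusion

For smooth, strongly convex losses with a shared optimum and fixed device capabilities, we have determined the dimension-free asymptotic minimax error of truncated back-propagation, up to a factor depending only on $\kappa$. FedPMT attains it with $r$ widths, and fewer widths do not always suffice.

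The factor $\gamma_r^{-2}$ grows as $\kappa$ approaches a threshold from below, and we have not determined the exact behavior there. The bounds are worst-case. They leave room for gains from small layer dimensions, known noise covariances or exact loss values.

## Appendix

### A. Proof of Theorem 1

Write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, $\Gamma_t=\|w^t-w^*\|_2^2$, $\sigma^2=\sum_l\sigma_l^2$, $\eta=\eta_t$ and $\gamma=\gamma_s$. Take $\lambda$ large enough that $\eta\le\min\{1,1/(\tau L)\}$. Below, $K_0$ denotes constants that depend only on $\mu,L,s,\tau,n$ and $\sigma$.

The local iterates $w_{k,i}$ satisfy
$$\|w_{k,i+1}-w_{k,i}\|_2\le\eta\,(L\|w_{k,i}-w^*\|_2+\sigma).$$
Since $(1+\eta L)^\tau\le e$, this gives $\|w_{k,i}-w^t\|_2\le K_0\eta(\sqrt{\Gamma_t}+1)$ for $i\le\tau$. Decompose
$$w^{t+1}-w^*=w^t-w^*-\eta\tau\Phi(w^t)-\eta\xi-\eta b,$$
where $\xi$ collects the gradient noise and $b$ collects the differences $\nabla F_k(w_{k,i})-\nabla F_k(w^t)$. Smoothness gives $\|b\|_2\le K_0\eta(\sqrt{\Gamma_t}+1)$.

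Layer $l$ of $\xi$ is a sum of $\tau n_{j(l)}$ martingale differences divided by $n_{j(l)}$. Hence $\mathbb E[\xi\mid w^t]=0$ and $\|\xi\|_2^2\le\tau V(J)$. By Lemma 1,
$$\sqrt{\Gamma_{t+1}}\le\left[(1-2\eta\tau\gamma+K_0\eta^2)\Gamma_t+\eta^2\tau V(J)\right]^{1/2}+K_0\eta^2(\sqrt{\Gamma_t}+1).$$
Square this using $(x+y)^2\le(1+\epsilon)x^2+(1+1/\epsilon)y^2$ with $\epsilon=\eta^{3/2}$. With $u=t+\lambda$ and $A=V(J)/(\tau\gamma^2)$, we obtain
$$\Gamma_{t+1}\le\left(1-\frac2u+\frac{K_1}{u^{3/2}}\right)\Gamma_t+\frac A{u^2}+\frac{K_1}{u^{5/2}},$$
where $K_1$ does not depend on $\lambda$.

Enlarge $\lambda$ so that $\lambda\ge\max\{2,16K_1^2\}$, and put $K_2=\max\{4K_1(A+1),D^2\lambda^{3/2}\}$. We claim that $\Gamma_t\le A/u+K_2u^{-3/2}$. This holds at $t=0$. If it holds at $t$, then
$$\Gamma_{t+1}\le A\Big(\frac1u-\frac1{u^2}\Big)+\frac{K_2}{u^{3/2}}\Big(1-\frac7{4u}\Big)+\frac{K_1(A+1)}{u^{5/2}}
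\le\frac A{u+1}+\frac{K_2}{u^{3/2}}\Big(1-\frac3{2u}\Big).$$
The last term is at most $K_2(u+1)^{-3/2}$, which completes the induction. ∎

### B. Proof of Lemma 2

We use the Greene–Kleitman theorem [12]: *in a finite partially ordered set, the largest size of a union of $r$ antichains equals the minimum of $\sum_C\min\{|C|,r\}$ over all partitions into chains.*

The devices that conceal $a=(l,i)$ form the integer interval $I_a=\{k:S_l/i<k\le n_l\}$. Replace each empty interval by a singleton consisting of a negative integer, using a different integer for each. Order the symbols by $a\prec a'$ if $\max I_a<\min I_{a'}$. The intervals in a chain are disjoint, so each device conceals at most one of its symbols. The intervals in an antichain intersect pairwise, so they have a common point.

We claim that every union of $r$ antichains omits at least $V_r/h-m-r$ symbols. Choose a common point for each nonempty antichain, and let $Q$ be the set of positive points chosen. An antichain with a negative point has one element. It therefore suffices to show that at least $V_r/h-m$ intervals avoid $Q$.

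If $Q$ has no element at most $n_1$, then all $M\ge V_r/h$ intervals of layer 1 avoid it. Otherwise let $k_l=\max\{k\in Q:k\le n_l\}$. The interval of $(l,i)$ avoids $Q$ whenever $i\le S_l/k_l$. So either all $M$ intervals of some layer avoid $Q$, or at least $\sum_lS_l/k_l-m$ intervals do.

The sequence $k_l$ is nondecreasing and takes at most $r$ values. Hence the menu $J=\{1\}\cup\{l\ge2:k_l>k_{l-1}\}$ has at most $r$ widths. It satisfies $k_l=k_{j(l)}\le n_{j(l)}$, so
$$\sum_l\frac{S_l}{k_l}\ge\frac{V(J)}h\ge\frac{V_r}h .$$
This proves the claim.

By the Greene–Kleitman theorem, some chain partition satisfies $\sum_C(|C|-r)_+\ge V_r/h-m-r$. If this sum exceeds $V_r/h$, delete symbols one at a time until it no longer does. Each deletion lowers the sum by at most one, so the lower bound survives. Finally, discard the chains with at most $r$ symbols. ∎

### C. Proof of Lemma 3

We use the interpolation theorem of [14]: *finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex $\ell$-smooth function on $\mathbb R^d$ if and only if, for all $i,j$,*
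$$f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac1{2\ell}\|g_i-g_j\|^2\ge0 .$$

Take $\ell=2\beta$. At $z\in Z$, prescribe the value $\frac12\langle z,(\beta I-P)z\rangle$ and the gradient $(\beta I-P)z$. For $u=z-z'$, the left side above equals
$$\frac{\beta\|u\|^2-\|Pu\|^2}2-\frac{\beta^2\|u\|^2+(1-2\beta)\|Pu\|^2}{4\beta}
=\frac{\beta^2\|u\|^2-\|Pu\|^2}{4\beta}\ge0 .$$
Let $f$ be the resulting interpolant. Then $G=f+\frac{1-\beta}2\|\cdot\|^2$ has the required properties. ∎

### D. Proof of Theorem 2

We may assume $V_r>0$. Take $h<V_r/(m+r)$ and the family $\mathcal C$ from Lemma 2. From now on, only symbols in these chains are used. Put
$$\beta=(r+1)^{-1/2},\qquad c=\frac{\mu}{1-\beta}.$$
Since $\beta\le\delta$ and $r\ge1$,
$$c(1-\beta)=\mu,\qquad c(1+\beta)\le L,\qquad c\le(2+\sqrt2)\mu. \tag{5}$$

*Step 1: the possible optima.* Let $q\ge\max_C|C|$ be prime. For each chain $C$, associate its symbols with distinct elements of $\mathbb F_q$. A *codeword* assigns a letter to each symbol by evaluating a polynomial of degree less than $d_C$ at these elements. Polynomial interpolation gives two facts:

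- Distinct codewords differ in at least $|C|-d_C+1=r+1$ symbols.
- In a uniformly random codeword, any $d_C$ letters are independent and uniform, and they determine the rest.

Give each symbol a block of $q$ coordinates in its layer. Give any layer without symbols one dummy coordinate. For $a\in C$ put
$$\pi_a=\frac{d_C}{2|C|},\qquad\alpha_a=\frac{\pi_ah}{4N}.$$
A choice of one codeword per chain defines a vector $z$. Its block $z_a$ is $\sqrt{\alpha_a}$ times the standard basis vector indexed by the letter of $a$, and its dummy coordinates are zero. Let $Z$ be the set of these vectors. They all have the same squared norm
$$\rho^2=\sum_a\alpha_a=\frac h{8N}\sum_Cd_C, \tag{6}$$
which does not depend on $q$.

*Step 2: the losses.* Let $P_k$ project onto the blocks that device $k$ conceals. Suppose that $z$ and $z'$ differ on a chain. Then at least $r+1$ of its blocks differ, all by the same amount in norm, and $P_k$ keeps at most one of them. Summing over chains gives $\|P_k(z-z')\|\le\beta\|z-z'\|$.

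Let $G_k$ be the function given by Lemma 3 for $Z$ and $P_k$. For each $z\in Z$, define the instance
$$F_k^z(w)=c^{-1}G_k(cw)-\langle z-P_kz,w\rangle .$$
The function $G_k$ is the same for all $z$. Assumption 1 follows from (5). Every $F^z_k$ is minimized at $w^*=z/c$. By (3) and (6), $\|w^*\|^2\le V_r/(8\mu^2N)\le D^2$, so Assumption 2 holds.

*Step 3: the stochastic gradients.* When $k$ sees $a$, put $p_{k,a}=\alpha_a/v_{k,a}$. By (2),
$$N\sum_{k\text{ sees }a}p_{k,a}\le\pi_a\le\tfrac12 . \tag{7}$$
At each query, device $k$ draws an independent coin $\chi_a\sim\mathrm{Bernoulli}(p_{k,a})$ for every symbol that it sees. On the layers it reaches, it returns
$$\nabla G_k(cw)-\sum_{a\text{ seen by }k}\frac{\chi_a}{p_{k,a}}\,z_a ,$$
where each $z_a$ is placed in its own block. Every symbol in a reached layer is either seen or concealed, so the reply is unbiased. Its variance in layer $l$ is at most $\sum_a\alpha_a/p_{k,a}=\sum_av_{k,a}\le\sigma_l^2$, where the sums run over the seen symbols of that layer. Assumption 3 holds.

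*Step 4: the error from gradient replies.* Draw $z$ uniformly from $Z$. Independently, draw in advance the coins for all $N$ queries of every device. Call a symbol *exposed* if any of its coins equals 1. Let $Y$ consist of all the coins and the letters of the exposed symbols.

Every gradient reply is determined by $Y$ and the queries made. So the output is conditionally independent of $z$ given $Y$. With $\bar z=\mathbb E[z\mid Y]$, it follows that
$$c^2\,\mathbb E\|\hat w-w^*\|^2\ge\mathbb E\|z-\bar z\|^2 .$$

Let $X_C$ be the number of exposed symbols in $C$. By (7), $\mathbb EX_C\le d_C/2$. If $X_C<d_C$, each unexposed letter in $C$ is uniform given $Y$, and its block has conditional variance $\alpha_a(1-1/q)$. Since $|C|\ge d_C$,
$$(|C|-X_C)\,\mathbf 1\{X_C<d_C\}\ge|C|\,(1-X_C/d_C).$$
The right side has expectation at least $|C|/2$. The value $\alpha_a$ is constant on each chain, so summing over chains gives $\mathbb E\|z-\bar z\|^2\ge(1-1/q)\rho^2/2$. By (3) and (6),
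$$\mathbb E\|\hat w-w^*\|^2\ge\Big(1-\frac1q\Big)\frac{V_r-(m+r)h}{16c^2N}. \tag{8}$$
We have $16(2+\sqrt2)^2<187$. Fix $h$ small enough that the right side exceeds $V_r/(190\mu^2N)$ for all large $q$. Some $z\in Z$ has at least the average error, which proves the first claim.

*Step 5: loss values.* Given $Y$, each letter is either determined or uniform. The conditional covariance of $z_a$ is therefore at most $(\alpha_a/q)I$. For any fixed vector $y$, the Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E\big[\langle z-\bar z,y\rangle^2\mid Y\big]\le\Big(\sum_a\sqrt{\alpha_a/q}\,\|y_a\|\Big)^2\le\frac{\rho^2\|y\|^2}q. \tag{9}$$

Let $\mathbb P$ be the joint law of $z$, $Y$, the algorithm's random seed and the transcript when loss values are reported. Let $\mathbb Q$ be the law obtained by using $\bar z$ in place of $z$ in the loss replies only. Under $\mathbb Q$, the seed and transcript are conditionally independent of $z$ given $Y$. Hence (8) holds under $\mathbb Q$, and (9) applies to each query point. The chain rule for relative entropy yields
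$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\mathbb E_{\mathbb Q}\sum_{\text{queries }(k,w)}\frac{\langle z-\bar z,(I-P_k)w\rangle^2}{2\nu^2(1+\|w\|)^2}\le\frac{nN\rho^2}{2\nu^2q}.$$

Projecting the output onto the ball of radius $\rho/c$ does not increase its error, so we may assume that the squared error is at most $4\rho^2/c^2$. By Pinsker's inequality, its expectations under $\mathbb P$ and $\mathbb Q$ then differ by $O(q^{-1/2})$, uniformly over algorithms. For large $q$, the error under $\mathbb P$ is thus at least $V_r/(200\mu^2N)$. ∎

### E. Proof of Theorem 3

We may assume that some $\sigma_l>0$. We use two facts.

The first is a standard consequence of the van Trees inequality [15]. Fix $p$, $v$ and $D>0$. Suppose that the $p$ coordinates of a vector $\vartheta$ with $\|\vartheta\|\le D$ are observed with independent Gaussian errors of variance at least $v/N$. Then the minimax squared error is at least $(1-o(1))pv/N$ as $N\to\infty$.

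The second is that, for any two unit vectors, some symmetric orthogonal matrix maps one to the other. One can take the identity or a Householder reflection.

In both parts, $F_k(w)=\frac12\langle w-w^*,H_k(w-w^*)\rangle$ with known matrices $H_k$. After subtracting $H_kw$, a reply no longer depends on the query point. Adaptive queries therefore give no additional information.

*(i)* Take $\mathcal C$, $\beta$ and $c$ as in Appendix D. From each chain $C$ select $\lfloor|C|/(r+1)\rfloor\ge d_C/(r+1)$ disjoint groups of $r+1$ symbols. Give each selected symbol one coordinate, and add dummy coordinates as before. Let $x_g$ be the unit vector with entries $\beta$ on group $g$, and let $w^*=\sum_g\vartheta_gx_g$.

The matrix $H_k$ is block diagonal. If device $k$ conceals a symbol $a$ of group $g$, its block there is $c(I-\beta W)$, where $W$ is symmetric orthogonal and $Wx_g=e_a$. All other blocks are $cI$. By (5), the spectrum lies in $[\mu,L]$.

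The coordinate of $H_kw^*$ at $a\in g$ is zero if $k$ conceals $a$, and $c\beta\vartheta_g$ otherwise. Add independent $\mathcal N(0,v_{k,a})$ noise to each seen coordinate. By (2), Assumption 3 holds, and the total precision of all observations of $\vartheta_g$ is at most
$$Nc^2\beta^2(r+1)\cdot\frac4h=\frac{4Nc^2}h .$$
By the first fact and (3),
$$\liminf_{N\to\infty} NR_N^{\rm Q}\ge\frac{V_r-(m+r)h}{4(r+1)c^2}.$$
Let $h\to0$ and use $4(2+\sqrt2)^2<47$.

*(ii)* Let $x$ be a unit vector, and suppose that $y$ satisfies
$$\|y\|^2-(L+\mu)\langle x,y\rangle+\mu L\le0. \tag{10}$$
This is equivalent to $\|y-\bar Lx\|\le\bar L\delta$. For a suitable symmetric orthogonal $W$, the matrix $H=\bar LI+\|y-\bar Lx\|W$ then satisfies $Hx=y$ and has spectrum in $[\mu,L]$.

Work in $\mathbb R^m$. Put $\sigma^2=\sum_l\sigma_l^2$ and $u=(\sigma_1,\dots,\sigma_m)/\sigma$. The angle between $e_1$ and $u$ is at most $\pi/2=\arcsin\delta+\arccos\delta$. So there is a unit vector $x$ with
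$$\langle x,e_1\rangle\ge\sqrt{1-\delta^2}=\frac{2\sqrt{\mu L}}{L+\mu},\qquad\langle x,u\rangle\ge\delta .$$
The vector $y=\sqrt{\mu L}\,e_1$ satisfies (10). So does $y=\theta\mu u$, because $\theta$ is a positive root of $\theta^2-(\kappa-1)\theta+\kappa=0$ when $\kappa\ge3+2\sqrt2$.

Let $w^*=\vartheta x$. Give the stragglers Hessians with $H_kx=\sqrt{\mu L}\,e_1$ and no noise. They do not reach layer 1, so their replies do not depend on $\vartheta$.

Give the other $n_1$ devices Hessians with $H_kx=\theta\mu u$ and the noise $\sigma\zeta u$, where $\zeta$ is standard normal. Its variance in layer $l$ is $\sigma_l^2$. All replies together are equivalent to one Gaussian observation of $\vartheta$ with variance
$$\frac{\sigma^2}{\theta^2\mu^2n_1N}=\frac{V_1}{\theta^2\mu^2N}.$$
The first fact completes the proof. ∎
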